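\documentclass[10pt,onecolumn,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite,fullpage}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{{\mathsf{T}}}
\def\D{{\mathsf{D}}}
\def\err{{\mathsf{err}}}
\def\x{{\bm{x}}}
\def\xs{{\bm{x}^\star}}
\def\y{{\bm{y}}}
\def\z{{\bm{z}}}
\def\e{{\bm{e}}}
\def\db{{\bm{d}}}
\def\ub{{\bm{u}}}
\def\vb{{\bm{v}}}
\def\wb{{\bm{w}}}
\def\one{{\bm{1}}}
\def\ph{{\bm{\phi}}}
\def\ps{{\bm{\psi}}}
\def\Ab{{\mathbf{A}}}
\def\Gb{{\mathbf{G}}}
\def\Hb{{\mathbf{H}}}
\def\Ib{{\mathbf{I}}}
\def\Mb{{\mathbf{M}}}
\def\Pb{{\mathbf{P}}}
\def\Pib{{\bm{\Pi}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Sharp Measurement Barrier for Plug-and-Play ISTA\\
with the MMSE Denoiser of a Very Sparse Binary Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

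\begin{document}
\maketitle

\begin{abstract}
The plug-and-play iterative shrinkage/thresholding algorithm (PnP-ISTA) is known to converge with an exact minimum mean squared error (MMSE) denoiser when its step-size is at most $1/L$. We show that this step-size rule can exclude compressive sensing altogether. Consider $m$ noiseless measurements of an i.i.d.\ binary signal of length $n$ with $k$ ones on average, and start the algorithm from zero or from the pseudoinverse solution. If $1\ll k\ll\sqrt n$, the normalized squared error is at least $1-2m/n-o(1)$ with high probability. This holds for \emph{every} measurement matrix, even if an oracle chooses the step-sizes in $(0,1/L]$, the noise levels of the denoiser, and the stopping time. The bound is attained, so the threshold for recovery is $m=n/2$. The sparsity condition is also sharp: for $\sqrt n\ll k\ll n/\log^2n$, a specially designed matrix with $O(k\log n)$ rows and an oscillating schedule give vanishing error. For Gaussian matrices, $k\ll\sqrt n$, and zero initialization, the threshold is $m=(3+2\sqrt2)n$. In the same setting, $O(k\log n)$ measurements suffice for an \emph{approximate} MMSE denoiser with arbitrarily small additive excess error.
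\end{abstract}

\section{Introduction}

Compressive sensing seeks a sparse vector $\xs\in\R^n$ given a small number of linear measurements
\begin{equation}
\y=\Hb\xs,\qquad \Hb\in\R^{m\times n}.
\end{equation}
Plug-and-play (PnP) methods~\cite{Venkat} approach such problems by alternating between a step on the data-fidelity term $g(\x)=\frac12\|\y-\Hb\x\|^2$ and a call to a denoiser. With parameters that may change over time, PnP-ISTA reads
\begin{subequations}
\label{Eq:PnP}
\begin{align}
\z^t&=\x^{t-1}-\gamma_t\nabla g(\x^{t-1}),\\
\x^t&=\D_{\sigma_t}(\z^t).
\end{align}
\end{subequations}
The natural idealization of a trained denoiser is the \emph{MMSE denoiser} $\D_\sigma(\z)=\E[\xs\,|\,\xs+\sigma\bm n=\z]$, where $\bm n$ is standard Gaussian noise.

Building on Gribonval's description of this denoiser as a proximal operator~\cite{Gribonval}, Xu, Sun, Liu, Wohlberg, and Kamilov~\cite{Xu} proved that~\eqref{Eq:PnP} with constant parameters drives the gradient of an explicit cost function to zero. Their theorem covers non-degenerate priors, including those with expansive denoisers, provided that $\gamma\le1/L$. Here $L=\|\Hb\|^2$ is the Lipschitz constant of $\nabla g$. In experiments with a Bernoulli--Gaussian prior, they found that PnP-ISTA outperforms LASSO, falls short of generalized approximate message passing (GAMP), and behaves almost identically with exact and approximate MMSE denoisers.

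The convergence theorem has since been given a rate~\cite{Pritchard} and extended to decreasing noise levels~\cite{Hurault}, in both cases with $\gamma<1/L$. These results concern stationarity, and~\cite{Hurault} leaves open how annealing affects which stationary point is reached. Upper bounds on the recovery error are available under a restricted eigenvalue condition~\cite{Liu}, for linear denoisers~\cite{Gavaskar}, and for MMSE denoisers under a conditioning assumption~\cite{Wolf}. For sparse priors, close to $k$ measurements suffice for GAMP~\cite{Takeuchi} and for annealed Langevin sampling~\cite{Lee}, up to logarithmic factors. On the negative side, it is classical that hard thresholding stalls when the gradient step is too short to cross the threshold~\cite{Blumensath}, and tuned iterative thresholding is empirically worse than message passing on random matrices~\cite{DMM}. We know of no earlier lower bound for MMSE denoisers that holds for all matrices and all choices of the parameters over time.

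In this paper, we determine the best asymptotic error that the rule $\gamma_t\le1/L$ permits for binary signals with $k=o(\sqrt n)$ ones and standard initializations. It is $\max\{1-2m/n,0\}$. The best affine estimator has error $1-m/n$ to leading order, so exact knowledge of the prior saves only a factor of two in measurements. By comparison, thresholding $\Hb^\T\y$ once recovers these signals from $O(k\log n)$ Gaussian measurements~\cite{Fletcher}. We then construct an example showing that the barrier disappears once $k\gg\sqrt n$. For this algorithm, a sparser signal can therefore require far more measurements than a denser one. Finally, we compare exact and approximate MMSE denoisers on Gaussian matrices.

\section{Theoretical Analysis}
\label{Sec:Theory}

We work under three assumptions. All limits are as $n\to\infty$, and \emph{with high probability (w.h.p.)} means with probability tending to one.

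\begin{assumption}
\label{As:Prior}
The entries of $\xs\in\{0,1\}^n$ are i.i.d.\ with mean $\alpha=k/n$, where $k\to\infty$ and $\alpha\to0$. The matrix $\Hb\neq\bm0$ is deterministic or independent of $\xs$.
\end{assumption}
\noindent
This prior is not supported on a hyperplane, so the convergence theorem of~\cite{Xu} applies. Its MMSE denoiser acts on each entry by
\begin{equation}
\label{Eq:Den}
\D_\sigma(z)=\left[1+\frac{1-\alpha}{\alpha}\exp\left(\frac{1/2-z}{\sigma^2}\right)\right]^{-1}.
\end{equation}
We measure accuracy by $\err(\x)=\|\x-\xs\|^2/k$, so that $\err(\bm0)\to1$ in probability.

\begin{assumption}
\label{As:Step}
For all $t\ge1$, we have $0<\gamma_t\le1/L$ and $\sigma_t>0$.
\end{assumption}
\noindent
We call such a sequence a \emph{schedule}. It need not be constant or monotone. Our lower bounds hold for all schedules simultaneously, so the schedule may even depend on $\xs$.

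\begin{assumption}
\label{As:Init}
Either $\x^0\in[0,\alpha]^n$ or $\x^0=\Hb^\dagger\y$.
\end{assumption}
\noindent
This includes the zero vector, the prior mean, and the minimum-norm solution. Some restriction is needed, since otherwise another method could solve the problem before PnP-ISTA starts.

\begin{theorem}
\label{Thm:Barrier}
Suppose that Assumptions~\ref{As:Prior}--\ref{As:Init} hold, $k=o(\sqrt n)$, and $m/n\to\delta\in[0,\infty)$. Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every sequence of matrices, w.h.p., the iterates of every schedule satisfy
\[
\err(\x^t)\ge1-2\delta-\varepsilon\quad\text{for all }t\ge1.
\]
\item[(b)] If $\delta>0$, there are matrices for which $\x^0=\bm0$, $\gamma_t=1/L$, and $\sigma_t=1/n$ give, w.h.p.,
\[
\err(\x^t)\le\max\{1-2\delta,0\}+\varepsilon\quad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}
\noindent
See Appendix~\ref{Sec:Barrier} for the proof. Since $\Hb$ is arbitrary, part (a) also covers any fixed weighting or whitening of the measurements.

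The proof starts from two facts. First, an input $z\le1/2$ gives $\D_\sigma(z)\le\alpha$ at \emph{every} noise level, so annealing cannot lower the threshold. Second, the diagonal of $\Hb^\T\Hb/L$ sums to at most $m$, so at most about $2m$ coordinates can lift themselves over that threshold. It remains to exclude chains of activations, in which some coordinates lift others over an unbounded number of iterations. Our next result shows that such chains do exist as soon as $k\gg\sqrt n$.

\begin{theorem}
\label{Thm:Dense}
Suppose that Assumption~\ref{As:Prior} holds, $k/\sqrt n\to\infty$, and $k=o(n/\log^2n)$. There are matrices with $m=O(k\log n)$ rows and schedules of length $T=O(\log n)$, both independent of $\xs$, such that PnP-ISTA started at $\x^0=\bm0$ satisfies, w.h.p.,
\[
\err(\x^T)=O(\sqrt n/k)\to0.
\]
\end{theorem}
\noindent
The construction is given in Appendix~\ref{Sec:Dense}. One row of $\Hb$ uses the mean of the signal to switch on a bounded set of coordinates, which is where $k\gg\sqrt n$ enters. An oscillating noise level and $O(\log n)$ further rows then make this set grow geometrically, until nearly every entry of the iterate is close to one. From that state, the zeros of $\xs$ can be removed by \emph{raising} the threshold, which~\eqref{Eq:Den} allows. The constants are large, and the purpose of the example is to show that the condition $k=o(\sqrt n)$ in Theorem~\ref{Thm:Barrier} has the right order.

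\section{Evaluation on Gaussian Measurements}
\label{Sec:Gauss}

We now let $\Hb$ have i.i.d.\ $\mathcal N(0,1/m)$ entries, as in the experiments of~\cite{Xu}, and evaluate the algorithm analytically. Both proofs are in Appendix~\ref{Sec:GaussProofs}. For this ensemble the lower bound extends beyond binary signals.

\begin{theorem}
\label{Thm:Gauss}
Let $\Hb$ be Gaussian, $\x^0=\bm0$, $k\to\infty$, $k=o(\sqrt n)$, $m\ge\log n$, and $m/n\to\delta\in[0,\infty)$.
\begin{enumerate}
\item[(a)] Let the entries of $\xs$ be i.i.d.\ and nonzero with probability $k/n$, with nonzero values drawn from any law on $\{b\le|u|\le1\}$ for a fixed $b>0$. Use the MMSE denoiser of this prior. If $\delta/(1+\sqrt\delta)^2<b/2$, then w.h.p.\ every iterate of every schedule satisfies $\|\x^t\|\le k/\sqrt n\to0$.
\item[(b)] For the binary prior, the condition in (a) is $\delta<3+2\sqrt2$. If instead $\delta>3+2\sqrt2$, then $\gamma_t=1/L$ and $\sigma_t=1/n$ give $\sup_{t\ge1}\err(\x^t)\to0$ in probability.
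\end{enumerate}
\end{theorem}
\noindent
Thus the algorithm returns essentially the zero vector even from $5n$ noiseless Gaussian measurements of a binary signal. The failure depends on the denoiser being exact.

\begin{theorem}
\label{Thm:Approx}
Let Assumption~\ref{As:Prior} hold with $k=o(\sqrt n)$, and let $\Hb$ be Gaussian with $m=\lceil Ck\log n\rceil$ for a large absolute constant $C$. For any $\varepsilon\in(0,1/2)$, which may depend on $n$, there are an i.i.d.\ prior with MMSE denoiser $\widetilde\D_\sigma$ and a level $\sigma_0>0$, both chosen from $\Hb$ without access to $\xs$, with the following properties.
\begin{enumerate}
\item[(a)] Under the binary prior, the MSE per entry of $\widetilde\D_\sigma$ exceeds that of $\D_\sigma$ by at most $2\varepsilon$, for every $\sigma>0$.
\item[(b)] W.h.p., PnP-ISTA with $\x^0=\bm0$, $\gamma=1/L$, and the fixed denoiser $\widetilde\D_{\sigma_0}$ satisfies $\err(\x^t)\le1/n$ for all $t\ge\lceil L\log n\rceil$.
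\end{enumerate}
\end{theorem}
\noindent
The agreement between exact and approximate MMSE denoisers seen in~\cite{Xu} is therefore not a general law. Here an arbitrarily small additive loss in denoising accuracy reduces the number of measurements from $\Theta(n)$ to $O(k\log n)$.

\section{Conclusion}

The convergence guarantee for PnP-ISTA with MMSE denoisers cannot be strengthened to a general compressive sensing guarantee at the same step-sizes. For binary signals with $k=o(\sqrt n)$ and standard initializations, no matrix or schedule gives recovery from a fraction of measurements below $1/2$. Both the constant $1/2$ and the scale $\sqrt n$ are sharp. Our lower bounds use the gap between zero and the nonzero amplitudes, so they do not apply to the Bernoulli--Gaussian prior. They also do not cover methods that inject noise. We leave open whether a constant or monotone schedule can break the barrier when $k\gg\sqrt n$.

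\appendix
\section{Appendix}

Put $\Gb=\Hb^\T\Hb/L$ and $\beta_t=\gamma_tL\in(0,1]$. Then $\bm0\preceq\Gb\preceq\Ib$ and
\begin{equation}
\label{Eq:Iter}
\z^t=\x^{t-1}+\beta_t\Gb(\xs-\x^{t-1}).
\end{equation}
We write $\e_j$ for the standard basis vectors and $\one_B$ for the indicator vector of a set $B$. Note that $\|\xs\|^2\le2k$ w.h.p.

We use three standard facts about an $m\times n$ matrix $\Ab$ with i.i.d.\ $\mathcal N(0,1/m)$ entries. If $m\ge\log n$, Bernstein's inequality for subexponential variables~\cite{Vershynin} and a union bound give an absolute constant $C_0$ such that, for each fixed $\vb$,
\begin{equation}
\label{Eq:Bern}
\|\Ab^\T\Ab\vb-\vb\|_\infty\le C_0\|\vb\|\sqrt{\log n/m}\quad\text{with probability at least }1-2/n.
\end{equation}
If $m=o(n)$, then $(m/n)\|\Ab\|^2\to1$ in probability~\cite{Vershynin}. If $m/n\to\delta>0$, then $\|\Ab\|\to1+1/\sqrt\delta$ in probability~\cite{Geman}.

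\subsection{The Measurement Barrier}
\label{Sec:Barrier}

We first show that each coordinate interacts strongly with at most one element of the support $S$ of $\xs$.

\begin{lemma}
\label{Lem:Few}
Let $k=o(\sqrt n)$ and fix $\zeta>0$. Let $a_{ij}\ge0$ be deterministic, with $\sum_ja_{ij}^2\le25$ for every $i$. Then w.h.p.\ the following holds for all $i$: at most one $j\in S$ has $a_{ij}>\zeta$, and
\[
Y_i:=\sum_{j\in S:\,a_{ij}\le\zeta}a_{ij}\le3\zeta.
\]
The probability estimate is uniform in $(a_{ij})$.
\end{lemma}

\begin{proof}
Each row has at most $25/\zeta^2$ entries above $\zeta$. The first claim therefore fails with probability at most $n(25\alpha/\zeta^2)^2=O(k^2/n)\to0$.

For the second claim, let $\lambda=(\log n)/(2\zeta)$. Since $(e^s-1-s)/s^2$ is increasing for $s>0$, we have $e^{\lambda a}-1\le\lambda a+(a/\zeta)^2\sqrt n$ for $0\le a\le\zeta$. Using $\sum_ja_{ij}\le5\sqrt n$ and $\alpha\sqrt n\to0$, we get
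\[
\E\,e^{\lambda Y_i}\le\exp\Big(\alpha\sum_{j:\,a_{ij}\le\zeta}(e^{\lambda a_{ij}}-1)\Big)\le\exp\big(5\lambda\alpha\sqrt n+25\alpha\sqrt n/\zeta^2\big)=n^{o(1)}.
\]
Hence $\mathbb P(Y_i>3\zeta)\le n^{-3/2+o(1)}$, and a union bound over $i$ finishes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{Thm:Barrier}(a).}
Condition on $\Hb$ and fix $0<\eta\le1/20$. Set $\Pib=\Gb$ if $\x^0\in[0,\alpha]^n$, and $\Pib=\Hb^\dagger\Hb$ if $\x^0=\Hb^\dagger\y$. In both cases $\Gb\preceq\Pib\preceq\Ib$ and $\operatorname{tr}\Pib\le m$. For $\Mb\in\{\Gb,\Pib\}$ we have $\|\Mb-\Ib/2\|\le1/2$, and so
\begin{equation}
\label{Eq:Row}
(M_{jj}-1/2)^2+\sum_{i\ne j}M_{ij}^2\le1/4.
\end{equation}

Off-diagonal entries are thus at most $1/2$, and we must treat separately those that come close. Call $j\neq j'$ \emph{partners} if $M_{jj'}>1/2-\eta^2$ for some $\Mb\in\{\Gb,\Pib\}$. In that case, $\Mb\preceq\Ib$ gives $M_{jj}+M_{j'j'}+2M_{jj'}\le2$. Since $\Gb^2\preceq\Gb\preceq\Mb$,
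\[
\|\Gb(\e_j-\e_{j'})\|^2\le M_{jj}+M_{j'j'}-2M_{jj'}\le2-4M_{jj'}<4\eta^2.
\]
For $i\notin\{j,j'\}$ we also have $|G_{ij}+G_{ij'}|=|\e_i^\T(\Gb-\Ib/2)(\e_j+\e_{j'})|\le\sqrt2/2$. Therefore, for all $u,v\in[0,1]$,
\begin{equation}
\label{Eq:Pair}
uG_{ij}-vG_{ij'}=\frac{u-v}2(G_{ij}+G_{ij'})+\frac{u+v}2(G_{ij}-G_{ij'})\le\frac{\sqrt2}4+2\eta<\frac12-\eta^2.
\end{equation}
No index has two partners. Two partners through $\Pib$ would violate~\eqref{Eq:Row}. If one of the two is a partner through $\Gb$, then~\eqref{Eq:Pair} with $(u,v)=(1,0)$, applied to the other, gives a contradiction. Let $C_j$ consist of $j$ and its partner, if it has one.

Call $j$ \emph{weak} if $\Pi_{jj}\le1/2-\eta$. A weak index has no partner, because a partner would force $\Pi_{jj}\ge M_{jj}>1/2-\eta$ by~\eqref{Eq:Row}. Apply Lemma~\ref{Lem:Few} with $\zeta=\eta^2/4$ and
\[
a_{ij}=1[i\in C_j]+|\Pi_{ij}|+\sum_{l\in C_j}|G_{il}|,
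\]
whose rows have norm at most $\sqrt2+1+2\le5$. We work on the event of the lemma, which does not involve the schedule. On this event the sets $C_j$, $j\in S$, are disjoint. Let $F$ be the union of $C_j$ over all $j\in S$ that are not weak. We claim that for large $n$,
\begin{equation}
\label{Eq:Inv}
\x^t\in[0,1]^n\quad\text{and}\quad x_i^t\le\alpha\ \text{ for all }i\notin F,\qquad t\ge1.
\end{equation}
By~\eqref{Eq:Den}, it suffices to show that $z_i^t\le1/2$ for $i\notin F$.

If $\x^0\in[0,\alpha]^n$, then~\eqref{Eq:Inv} already holds at $t=0$. If $\x^0=\Hb^\dagger\y$, then $\nabla g(\x^0)=\bm0$ and $z_i^1=\sum_{j\in S}\Pi_{ij}$. For $i\notin F$, each term is at most $1/2-\eta^2$, since either $i=j$ is weak, or $i\neq j$ is not a partner of $j$. The lemma gives $z_i^1\le1/2-\eta^2+3\zeta<1/2$, so~\eqref{Eq:Inv} holds at $t=1$.

Now suppose that~\eqref{Eq:Inv} holds at time $t-1$. Put $\db=\xs-\x^{t-1}$ and fix $i\notin F$. For $j\in S$ we have $d_j\in[0,1]$, and $d_{j'}\in[-1,0]$ if $j$ has a partner $j'$. It follows that
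\[
\sum_{l\in C_j}G_{il}d_l\le\min\{a_{ij},\,1/2-\eta^2\}.
\]
Indeed, if $j$ has a partner, then $C_j\subseteq F$ and~\eqref{Eq:Pair} applies. If $j$ has no partner and $i\ne j$, then $G_{ij}\le1/2-\eta^2$. If $i=j$, then $j$ is weak and $G_{jj}\le1/2-\eta$. Outside $\bigcup_{j\in S}C_j$, the entries of $\db$ have magnitude at most $\alpha$, so they contribute at most $\alpha\sqrt n$ to $(\Gb\db)_i$. By~\eqref{Eq:Iter} and the lemma,
\[
z_i^t\le\alpha+(1/2-\eta^2)+3\zeta+\alpha\sqrt n\le1/2
\]
for large $n$. This proves~\eqref{Eq:Inv}.

Weak indices lie outside $F$, so each weak $j\in S$ adds at least $(1-\alpha)^2$ to $\|\x^t-\xs\|^2$. Since $\operatorname{tr}\Pib\le m$, at least $n-m/(1/2-\eta)$ indices are weak. The number of them in $S$ is binomial with variance at most $k$. Hence, w.h.p.,
\[
\err(\x^t)\ge1-\frac{\delta}{1/2-\eta}-o(1)
\]
for all schedules and all $t\ge1$. Taking $\eta$ small proves the claim. \qed

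\paragraph{Proof of Theorem~\ref{Thm:Barrier}(b).}
Fix an integer $p\ge2$. By the Schur--Horn theorem, there is a rank-$p$ orthogonal projection of size $2p-1$ whose diagonal entries all equal $p/(2p-1)=1/2+\eta$, where $\eta=1/(4p-2)$. By~\eqref{Eq:Row}, its other entries are at most $\sqrt{1/4-\eta^2}<1/2$. Let $\Gb$ be block diagonal with $\min\{\lfloor m/p\rfloor,\lfloor n/(2p-1)\rfloor\}$ copies of this projection, padded with zeros. Its rank is at most $m$, so $\Gb=\Hb^\T\Hb$ for an $m\times n$ matrix with $L=1$.

Let $\bar\x$ agree with $\xs$ on the blocks and vanish elsewhere. With probability $1-O(pk^2/n)$, no block contains two elements of $S$. Then $\z^1=\Gb\bar\x$ exceeds $1/2$ exactly on the support of $\bar\x$, and all its entries are at a distance from $1/2$ that is bounded below in terms of $p$. With $\sigma=1/n$, formula~\eqref{Eq:Den} gives $\|\x^1-\bar\x\|\le1/n$ for large $n$. This bound persists for all $t$, because
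\begin{equation}
\label{Eq:Stay}
\|\z^{t+1}-\bar\x\|=\|(\Ib-\Gb)(\x^t-\bar\x)\|\le1/n.
\end{equation}
Finally, $\err(\bar\x)\to\max\{1-(2-1/p)\delta,0\}$ in probability. Take $p$ large. \qed

\subsection{Breaking the Barrier for Denser Signals}
\label{Sec:Dense}

Two iterations of PnP-ISTA can imitate a hard threshold at any level above $1/2$. Write $\z(\ub)=\ub+\Gb(\xs-\ub)$.

\begin{lemma}
\label{Lem:Hard}
Fix $\Hb$, $\alpha<1/2$, and $\theta_1,\dots,\theta_J>1/2$. Define $\ub^0=\bm0$ and $u_i^s=1[z_i(\ub^{s-1})>\theta_s]$. There is a schedule of length $2J$ such that, starting from $\x^0=\bm0$, we have $\|\x^{2J}-\ub^J\|\le1$ for every $\xs\in\{0,1\}^n$ for which no tie $z_i(\ub^{s-1})=\theta_s$ occurs.
\end{lemma}

\begin{proof}
At iteration $2s-1$, take $\beta=1$ and $\sigma^2=(\theta_s-1/2)/\log((1-\alpha)/\alpha)$. By~\eqref{Eq:Den}, $\D_\sigma(z)-1/2$ then has the sign of $z-\theta_s$. At iteration $2s$, take $\beta=\sigma=\tau$. As $\tau\to0$, this gradient step vanishes, and $\D_\tau(z)\to1[z>1/2]$ locally uniformly away from $1/2$. By induction, $\x^{2s}\to\ub^s$ whenever there are no ties. There are finitely many signals, so one small $\tau$ works for all of them.
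\end{proof}

To prove Theorem~\ref{Thm:Dense}, it remains to design $\Hb$ and $O(\log n)$ thresholds. Below, $\epsilon>0$ is a small absolute constant. The constants in $O(\cdot)$ do not depend on $\epsilon$ or $n$, and error terms in vector identities are measured in the $\ell_\infty$ norm.

\paragraph{Blocks.}
Split the coordinates into blocks $B_1,\dots,B_R$ and a remainder $Q$, where
\[
|B_r|=N_r=1024\,\lfloor c\cdot1.001^r\rfloor.
\]
Choose $R=O(\log n)$ and $c\in[10^6,2\cdot10^6]$ so that $1024\,c\sum_{r\le R}1.001^r=n-n^{3/2}/k$, which is possible for large $n$. Then $|Q|=n^{3/2}/k+O(\log n)$, and hence
\begin{equation}
\label{Eq:Q}
\alpha|Q|\sim\sqrt n,\qquad\alpha^2|Q|\sim k/\sqrt n\to\infty.
\end{equation}
Put $X_r=B_1\cup\dots\cup B_r$. The \emph{seed} $X_{100}$ has bounded size $N_\ast$. For $101\le r\le R$, let $V_r=B_{r-100}\cup\dots\cup B_{r-1}$. Since $1.001^{-100}>0.904$, we have
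\[
\rho_r:=\sqrt{|V_r|/N_r}\in[9,10].
\]

\paragraph{Patterns.}
Identify each block with a disjoint union of copies of the vector space $\mathbb F_4^5$, which has $1024$ elements. Among its $341$ pairwise non-proportional nonzero linear forms, choose $\lambda_0,\dots,\lambda_{100}$. Let $\bm\chi_{r,j}$ equal $1/4-1[\lambda_j=0]$ on $B_r$ and zero elsewhere. Any two of the forms are independent and uniform at a uniformly random point. The vectors $\bm\chi_{r,j}$ therefore have zero sum and are mutually orthogonal. For $101\le r\le R$, set
\[
\ph_r=\sum_{j=1}^{100}\bm\chi_{r-j,j},\qquad\ps_r=\bm\chi_{r,0},\qquad\wb_r=\frac{\one_{B_{r-1}}}{N_{r-1}}-\frac{\one_{B_r}}{N_r}.
\]
The vectors $\ph_r$ and $\ps_r$ take the values $1/4$ and $-3/4$ on $V_r$ and $B_r$, respectively. All the $\ph_r$, $\ps_r$, and block indicators are mutually orthogonal, and $\|\ph_r\|=\rho_r\|\ps_r\|$. Hats will denote normalization to unit length.

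\paragraph{The matrix.}
The rows of $\Hb$ are of three kinds.
\begin{itemize}
\item For each $101\le r\le R$, there are three \emph{growth rows}
\[
\frac{\hat\ph_r-\epsilon\|\ph_r\|\wb_r}{\sqrt2},\qquad\frac{\hat\ps_r}{\sqrt2},\qquad\frac{\hat\ph_r-\hat\ps_r}2.
\]
\item There is one \emph{seed row} $\displaystyle\vb=\frac{\one_{X_{100}}}{\sqrt{N_\ast}}+\frac{\sqrt{N_\ast}}{\alpha|Q|}\one_Q$.
\item The \emph{sensing rows} form the matrix $\sqrt{\epsilon\ell}\,\Ab\Pb$. Here $\Ab$ has $m_1=\lceil200C_0^2k\log n\rceil$ rows and i.i.d.\ $\mathcal N(0,1/m_1)$ entries, $\ell=m_1/n$, and $\Pb$ is the orthogonal projection onto the zero-sum vectors supported on $X_R$.
\end{itemize}
In total there are $O(k\log n)$ rows. We treat $\Ab$ as random and fix it at the end.

Let $\Gb_0$ be the sum of the outer products of the growth rows when $\epsilon=0$. It vanishes on the orthogonal complement of the patterns $\ph_r,\ps_r$, and
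\begin{equation}
\label{Eq:G0}
\Gb_0\ph_r=\frac34\ph_r-\frac{\rho_r}4\ps_r,\qquad\Gb_0\ps_r=\frac34\ps_r-\frac1{4\rho_r}\ph_r.
\end{equation}
Its nonzero eigenvalues are $1/2$ and $1$. The first term of $\vb$ is a unit vector in its kernel, and the second has norm $o(1)$ by~\eqref{Eq:Q}. The vectors $\|\ph_r\|\wb_r$ have bounded norms, and each overlaps at most two others, so they form a matrix of bounded norm. Also $\ell\|\Ab\|^2\le2$ w.h.p. It follows that, w.h.p.,
\begin{equation}
\label{Eq:L}
L=1+O(\epsilon).
\end{equation}

\paragraph{The effect of the signal.}
Let $\pi_r$ be the fraction of ones of $\xs$ in $B_r$. Since $\E(\pi_r-\alpha)^2\le\alpha/N_r$,
\[
\E\sum_r(\pi_r-\alpha)^2=O(\alpha),\qquad\E\sum_{r:\,N_r\ge\sqrt n/2}(\pi_r-\alpha)^2=O(\alpha/\sqrt n)=o(\alpha^2).
\]
Thus, w.h.p., $\max_r\pi_r=o(1)$, and $\pi_r\le2\alpha$ whenever $N_r\ge\sqrt n/2$. A growth row with index $r$ has $O(N_r)$ nonzero entries, each of size $O(N_r^{-1/2})$, all in $V_r\cup B_r$. Each coordinate meets at most $303$ growth rows. The growth rows therefore contribute $o(1)$ to every entry of $\Hb^\T\Hb\xs$, and $O(\alpha)$ to the entries in blocks of size at least $\sqrt n$. By the same count, their action on any binary vector differs from that of $\Gb_0$ by $O(\epsilon)$.

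W.h.p., $Q$ contains $(1+o(1))\alpha|Q|$ ones, so $\vb^\T\xs=\sqrt{N_\ast}+o(1)$. Let $\ub$ be a binary vector that vanishes on $Q$, and let $\bar u$ be its mean on the seed. Then
\[
\vb\vb^\T(\xs-\ub)=(1-\bar u)\one_{X_{100}}+o(1).
\]
The projection $\Pb$ at most doubles the $\ell_\infty$ norm. By~\eqref{Eq:Bern}, the sensing rows contribute $O(\ell+\sqrt{\ell\log n})=o(1)$ to $\Hb^\T\Hb(\xs-\ub)$, where we used $k=o(n/\log^2n)$. This holds w.h.p.\ simultaneously for any $O(\log n)$ deterministic vectors $\ub$. Together with~\eqref{Eq:L}, we obtain for all these vectors
\begin{equation}
\label{Eq:Z}
\z(\ub)=\ub-\Gb_0\ub+(1-\bar u)\one_{X_{100}}+O(\epsilon)+o(1).
\end{equation}

\paragraph{Growth.}
Consider the deterministic binary vectors
\[
\ub_r=\one_{X_{r-1}},\qquad\ub_r'=\ub_r-\tfrac14\one_{V_r}+\ph_r,\qquad\ub_r''=\ub_r+\tfrac34\one_{B_r}+\ps_r.
\]
The second switches off a quarter of $V_r$, and the third switches on three quarters of $B_r$. By~\eqref{Eq:Z}, the threshold $17/32$ maps $\bm0$ to $\ub_{101}$. For each $101\le r\le R$, the following three thresholds produce $\ub_r\to\ub_r'\to\ub_r''\to\ub_{r+1}$, provided that $\epsilon$ is small and $n$ is large.
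\begin{enumerate}
\item We have $\wb_s^\T\ub_r=1[s=r]$, so only one growth row is not orthogonal to $\ub_r$. The seed row contributes $o(1)$ because the seed is fully on. Keeping the first-order term in $\epsilon$ gives
\[
\z(\ub_r)=\ub_r+\frac{\epsilon}{2L}\big(\ph_r-\epsilon\|\ph_r\|^2\wb_r\big)+o(1)=\ub_r+\frac\epsilon2\ph_r+O(\epsilon^2)+o(1).
\]
On $X_{r-1}$, the main term is $1-3\epsilon/8$ where $\ph_r=-3/4$ and at least $1$ elsewhere. Outside $X_{r-1}$ it is zero. The threshold $1-\epsilon/4$ gives $\ub_r'$.
\item By~\eqref{Eq:G0},
\[
\ub_r'-\Gb_0\ub_r'=\ub_r-\tfrac14\one_{V_r}+\tfrac14\ph_r+\tfrac{\rho_r}4\ps_r.
\]
This is at least $9/16$ on $X_{r-1}$, equals $\rho_r/16\ge9/16$ where $\ps_r=1/4$, and is nonpositive elsewhere. The seed term in~\eqref{Eq:Z} is nonnegative and supported in $X_{r-1}$. The threshold $17/32$ gives $\ub_r''$.
\item Again by~\eqref{Eq:G0},
\[
\ub_r''-\Gb_0\ub_r''=\ub_r+\tfrac34\one_{B_r}+\tfrac14\ps_r+\tfrac1{4\rho_r}\ph_r.
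\]
This is at least $9/16$ on $X_r$ and zero elsewhere. The threshold $17/32$ gives $\ub_{r+1}$.
\end{enumerate}
No ties occur, and after $O(\log n)$ steps the state is $\one_{X_R}$.

\paragraph{Recovery.}
All growth and sensing rows are orthogonal to $\one_{X_R}$. Let $i$ lie in a block of size at least $\sqrt n$. The seed row vanishes at $i$, so
\[
L\big(z_i(\one_{X_R})-1\big)=\epsilon\ell\,(\Pb\Ab^\T\Ab\Pb\xs)_i+O(\alpha).
\]
W.h.p., $\|\Pb\xs\|^2\le2k$, and then~\eqref{Eq:Bern} gives $\|\Pb\Ab^\T\Ab\Pb\xs-\Pb\xs\|_\infty\le1/5$. Moreover, $(\Pb\xs)_i=x_i^\star+o(1)$ and $\alpha=o(\ell)$. Hence
\[
\left|\frac L{\epsilon\ell}\big(z_i(\one_{X_R})-1\big)-x_i^\star\right|\le\frac15+o(1).
\]
Take the last threshold to be $1+s\epsilon\ell/L$, where $s\in[1/3,2/3]$ avoids the finitely many values that give a tie for some signal. It returns $x_i^\star$ at every such $i$.

The smaller blocks contain $O(\sqrt n)$ coordinates in total. On $Q$ the output is zero, which causes $O(\sqrt n)$ errors by~\eqref{Eq:Q}. Lemma~\ref{Lem:Hard} now gives a schedule, depending only on $\Hb$ and $\alpha$, with $\|\x^T-\xs\|^2=O(\sqrt n)$ w.h.p.\ over $(\Ab,\xs)$. By averaging, some realization of $\Ab$ succeeds with at least the same probability over $\xs$. This proves Theorem~\ref{Thm:Dense}. \qed

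\subsection{Gaussian Measurements}
\label{Sec:GaussProofs}

\paragraph{Proof of Theorem~\ref{Thm:Gauss}.}
Let $\kappa=\delta/(1+\sqrt\delta)^2$. We have $1/L\to\kappa$ in probability and $1/L=O(m/n)$ w.h.p. By~\eqref{Eq:Bern}, w.h.p.,
\[
\|\Gb\xs-\kappa\xs\|_\infty\le|1/L-\kappa|+O\big(\sqrt{km\log n}/n\big)=o(1).
\]
For (a), suppose that $|z|\le b/2$. Every nonzero amplitude is at least as far from $z$ as zero is. The posterior probability of a nonzero entry is then at most $\alpha$, so $|\D_\sigma(z)|\le\alpha$ for all $\sigma$. If $\|\x^{t-1}\|_\infty\le\alpha$, then~\eqref{Eq:Iter} gives
\[
\|\z^t\|_\infty\le\alpha+\kappa+o(1)+\alpha\sqrt n\le b/2
\]
for large $n$. By induction, $\|\x^t\|_\infty\le\alpha$ for all $t$, which gives the claim.

For (b), note that $\kappa$ is increasing in $\delta$ and equals $1/2$ at $\delta=3+2\sqrt2$. If $\kappa>1/2$, then $\z^1=\Gb\xs$ exceeds $1/2$ exactly on $S$, with a constant margin on both sides. Thus $\|\x^1-\xs\|\le1/n$, and~\eqref{Eq:Stay} with $\bar\x=\xs$ preserves this bound. \qed

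\paragraph{Proof of Theorem~\ref{Thm:Approx}.}
W.h.p., $\gamma=1/L\le1/4$ and, by~\eqref{Eq:Bern}, $\|\Hb^\T\Hb\xs-\xs\|_\infty\le1/4$. If $\gamma>1/4$, we simply keep the binary prior. Otherwise, let $T=\lceil L\log n\rceil$ and $c_t=1-(1-\gamma)^t$. Let $p$ be the binary law of one entry, and let $\widetilde p$ be the mixture of $p$, with weight $1-\varepsilon$, and the uniform law on $\{c_1,\dots,c_T\}$.

Write $\mathcal R_p$ for the denoising MSE under $p$ at level $\sigma$. All signal values and denoiser outputs lie in $[0,1]$, so the optimality of $\widetilde\D_\sigma$ under $\widetilde p$ gives
\[
(1-\varepsilon)\mathcal R_p(\widetilde\D_\sigma)\le\mathcal R_{\widetilde p}(\widetilde\D_\sigma)\le\mathcal R_{\widetilde p}(\D_\sigma)\le(1-\varepsilon)\mathcal R_p(\D_\sigma)+\varepsilon.
\]
This proves (a).

As $\sigma\to0$, the denoiser $\widetilde\D_\sigma$ tends to rounding onto $\{0,c_1,\dots,c_T,1\}$, locally uniformly away from midpoints. First run the algorithm with exact rounding. If $\x^{t-1}=c_{t-1}\xs$, then
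\[
\|\z^t-c_t\xs\|_\infty\le\gamma(1-\gamma)^{t-1}/4.
\]
For $t\le T$, the gaps adjacent to $0$ and to $c_t$ have length at least $\gamma(1-\gamma)^t$, which is more than twice this error. Hence $\x^t=c_t\xs$. At $t=T+1$, the entries of $\z^t$ on $S$ lie between $c_T$ and $c_T+\frac54\gamma(1-c_T)$, and the others have magnitude at most $\gamma/4$. So $c_T\xs$ is a fixed point.

This orbit is finite, none of its inputs is a midpoint, and there are finitely many signals. A sufficiently small $\sigma_0$ therefore keeps the iterates with $\widetilde\D_{\sigma_0}$ within distance $1/n$ of the orbit for all $t$. Since $1-c_T\le1/n$, we get $\|\x^t-\xs\|\le(\sqrt{2k}+1)/n$ for $t\ge T$, which proves (b). \qed

\begin{thebibliography}{99}

\bibitem{Venkat} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

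\bibitem{Gribonval} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~5, 2011.

\bibitem{Xu} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' arXiv:2005.07685, 2020.

\bibitem{Pritchard} H.~Pritchard and R.~Parhi, ``Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers,'' arXiv:2510.27211, 2025.

\bibitem{Hurault} S.~Hurault, ``Convergent plug-and-play image restoration with annealed noise levels,'' arXiv:2609.32393, 2026.

\bibitem{Liu} J.~Liu, M.~S. Asif, B.~Wohlberg, and U.~S. Kamilov, ``Recovery analysis for plug-and-play priors using the restricted eigenvalue condition,'' arXiv:2106.03668, 2021.

\bibitem{Gavaskar} R.~G. Gavaskar, C.~D. Athalye, and K.~N. Chaudhury, ``On exact and robust recovery for plug-and-play compressed sensing,'' arXiv:2207.13031, 2022.

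\bibitem{Wolf} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y. He, ``Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers,'' arXiv:2607.29525, 2026.

\bibitem{Takeuchi} K.~Takeuchi, ``Generalized approximate message-passing for compressed sensing with sublinear sparsity,'' arXiv:2409.06320, 2024.

\bibitem{Lee} I.~Lee, X.~Xu, and Y.~Chi, ``Diffusion models are provably efficient priors for sparse recovery,'' arXiv:2611.24602, 2026.

\bibitem{Blumensath} T.~Blumensath and M.~E. Davies, ``Iterative thresholding for sparse approximations,'' \emph{J. Fourier Anal. Appl.}, vol.~14, 2008.

\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message passing algorithms for compressed sensing,'' arXiv:0907.3574, 2009.

\bibitem{Fletcher} A.~K. Fletcher, S.~Rangan, and V.~K. Goyal, ``Necessary and sufficient conditions for sparsity pattern recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.

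\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Geman} S.~Geman, ``A limit theorem for the norm of random matrices,'' \emph{Ann. Probab.}, vol.~8, no.~2, 1980.

\end{thebibliography}

\end{document}
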